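# Sparsifying and Learning the Markov Chain Choice Model

Claude

*Autonomous unpublished manuscript*

**Abstract**

A Markov chain choice model with $n$ products has about $n^2$ parameters. We show that almost linearly many suffice, provided that the expected number of product visits of a customer who is offered nothing is polynomial in $n$. For every such model, there exists another Markov chain choice model with $n^{1+o(1)}/\epsilon^2$ nonzero transition probabilities whose choice probabilities are within total variation distance $\epsilon$ of the original ones for all $2^n$ assortments simultaneously. No structure, such as reversibility or low rank, is imposed on the transitions. As a consequence, $n^{1+o(1)}/\epsilon^4$ independent transactions suffice to learn the choice probabilities to average error $\epsilon$ under any distribution of offered assortments, and a version of this guarantee holds when the model is misspecified. Both bounds are optimal up to the factor $n^{o(1)}$ when $\epsilon$ lies between $n^{-1/2}$ and a small constant. General random utility models, in contrast, need $\Omega(n^2)$ transactions even for constant error. These results concern size and data requirements. The general construction and the estimator are not claimed to run in polynomial time.

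---

A firm that selects a choice model trades flexibility against the amount of data that the model needs. The multinomial logit model has one parameter for each product, but it allows only one pattern of substitution. The Markov chain choice model has one parameter for each ordered pair of products, so it can express far richer patterns. Feldman and Topaloglu (2017) show that this flexibility costs little in optimization, since assortment problems and the standard linear program for network revenue management remain tractable. They leave open what it costs in estimation. They caution that a model with a quadratic number of parameters may overfit, observe that it does not do so in their experiments, and close by calling for further work on estimation.

In this paper, we ask how much of the quadratic freedom in the model is visible in the choices of the customers. Since there are $2^n$ assortments, one may expect that every part of the transition matrix is exposed by some assortment. For general random utility models, the analogous expectation is correct, and any approximate description of their choice probabilities needs a quadratic number of bits. We show that the Markov chain choice model behaves differently. A memoryless customer cannot make different assortments depend heavily on too many different transitions.

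CONTRIBUTIONS. Let $L\ge 1$ be an upper bound on the expected number of product visits of a customer who is offered nothing. Our bounds involve the factor
$$\Gamma=\exp\Big(\sqrt{\log (nL)\,\log\log (nL)}\Big),$$
which is $n^{o(1)}$ when $L$ is polynomial in $n$.

First, we show that the model can be replaced by one with $\Gamma^{O(1)}n/\epsilon^2$ transitions, while changing the choice distribution under every assortment by at most $\epsilon$ in total variation (Theorem 7). The sparse model has the same arrival probabilities, the same probabilities of leaving from each product, and no new transitions. In the language of Markov chains, one sparse chain preserves the hitting distributions of all subsets of the state space from a given initial distribution. Therefore, the same sparse model serves for all revenues, assortment constraints and resource networks, up to an additive error (Corollary 8). The weak dependence on $L$ is essential. If each product sells with constant probability when offered alone, then $L=\Omega(n)$, so a bound of order $nL$ would say nothing.

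Second, we show that $\Gamma^{O(1)}n/\epsilon^4$ independent transactions suffice to learn the choice probabilities to average error $\epsilon$, under any unknown distribution of assortments (Theorem 10). If the customers follow some other choice model, then the error is at most $\epsilon$ plus three times that of the best Markov chain choice model with at most $L$ expected visits. The estimator searches over an exponentially large family, so this is a statement about data rather than computation.

Third, for $\epsilon$ between $n^{-1/2}$ and a small constant, we show that the rates $n/\epsilon^2$ and $n/\epsilon^4$ are both optimal up to $\Gamma^{O(1)}$ (Theorem 11). Thus, for fixed accuracy and polynomial $L$, the amount of data that the Markov chain choice model needs grows as $n^{1+o(1)}$.

The main new tool is an inequality for families of submartingales that are functions of a single Markov chain (Theorem 2). It allows us to find one small set of transitions that covers, up to a small error, the fragile transitions of all assortments (Lemma 4).

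RELATED LITERATURE. The model goes back to Zhang and Cooper (2005) and Blanchet et al. (2016). Blanchet et al. (2016) and Gupta and Hsu (2017) recover its parameters from the exact choice probabilities of specially designed assortments. Şimşek and Topaloglu (2018) give an expectation-maximization algorithm, and Akcay et al. (2026) study estimation from panel data. Goutam et al. (2019) reduce the number of parameters by imposing a form based on product features. Without such restrictions, counting parameters gives a sample size of order $n^2/\epsilon^2$, up to logarithms. We are not aware of an earlier subquadratic bound for arbitrary transitions and arbitrary assortment distributions.

The closest work on compressing choice models is by Chierichetti et al. (2021). They show that $n^2$ bits, up to logarithms, are necessary and sufficient to approximate a general random utility model on all assortments. Chierichetti et al. (2026) show that the quadratic lower bound persists when the error is measured one product at a time. Farias et al. (2010) construct sparse distributions over rankings that preserve first order marginals. Our result shows that the Markov chain choice model with polynomial $L$ escapes the quadratic lower bound.

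Our construction borrows from graph sparsification. Splitting a graph into expanders follows Kannan et al. (2004) and Spielman and Teng (2011). Preserving the inflows and outflows of a directed graph follows Cohen et al. (2017). Alternating signs on short cycles and processing the weights one binary digit at a time follow Chu et al. (2018). Related ideas appear in Bilu and Linial (2006) and Ahmadinejad et al. (2023).

The spectral guarantees in this literature do not imply ours. Suppose that nearly all customers start at product 1 and every transition probability is $1/(n+1)$. All flows are then of the same order, and a spectral sparsifier may retain polylogarithmically many transitions out of each product. If we offer everything except product 1, then the resulting total variation error is close to one. The difficulty is to show that only a few transitions play such a role, even when we consider all assortments together.

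ORGANIZATION. In Section 1, we describe the model. In Section 2, we compute the effect of rearranging the transitions. In Section 3, we prove the submartingale inequality. In Section 4, we use it to select the transitions to protect. In Section 5, we construct the sparse model. In Section 6, we give the learning guarantee. In Section 7, we give lower bounds. In Section 8, we conclude.

## 1 Markov Chain Choice Model

The products are $N=\{1,\ldots,n\}$, with $n\ge16$. A customer starts at product $j$ with probability $\lambda_j$, where $\sum_j\lambda_j\le1$. She buys the first offered product that she visits. From a product $i$ that is not offered, she moves to product $j$ with probability $\rho_{i,j}$. All remaining probability goes to the no purchase option, denoted by 0. As in Feldman and Topaloglu (2017), we assume that $\lambda_j>0$ and $\sum_j\rho_{i,j}<1$ for all products.

For an assortment $S\subset N$, let $P_{j,S}$ be the purchase probability of product $j$, and let $R_{j,S}$ be the expected number of visits to $j$ that find it unavailable. These quantities are the unique solution to
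$$P_{j,S}+R_{j,S}=\lambda_j+\sum_{i\in N}\rho_{i,j}R_{i,S}\ \ \forall j\in N,\qquad P_{j,S}=0\ \ \forall j\notin S,\qquad R_{j,S}=0\ \ \forall j\in S. \tag{Balance}$$
We regard $P_S$ as a distribution on $N\cup\{0\}$. The total variation distance between two such distributions is
$$\mathrm{TV}(P_S,\tilde P_S)=\max_{A\subset S}\Big|\sum_{j\in A}(P_{j,S}-\tilde P_{j,S})\Big|.$$

Let $Z_j=R_{j,\varnothing}$. We refer to $\sum_jZ_j$ as the *search length*. For $L\ge1$, we use $\mathcal M(n,L)$ to denote the models with search length at most $L$. This class includes every model in which a customer leaves from each product with probability at least $1/L$.

We write $\Gamma(x)=\exp(\sqrt{\log x\log\log x})$ for $x\geq 16$, so that $\Gamma=\Gamma(nL)$. All constants in $O(\cdot)$ and $\Omega(\cdot)$ are absolute. Constants, fixed powers of $\log(nL)$, and $\Gamma(3n^2L)$ are all at most $\Gamma^{O(1)}$.

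## 2 Rearranging the Flow of Customers

Define the flows $F_{i,j}=Z_i\rho_{i,j}$ and $F_{i,0}=Z_i-\sum_{j\in N}F_{i,j}$. The Balance equations for the empty assortment give
$$Z_j=\lambda_j+\sum_{i\in N}F_{i,j},\qquad \sum_{i\in N}F_{i,0}=\sum_{j\in N}\lambda_j\le1 .$$
A *rearrangement* is a nonnegative $n\times n$ matrix $\tilde F$ with the same row and column sums as $\{F_{i,j}:i,j\in N\}$. It defines a model with arrival probabilities $\lambda_j$ and transition probabilities $\tilde\rho_{i,j}=\tilde F_{i,j}/Z_i$. This model has the same leaving probabilities and the same vector $Z$, so it stays in $\mathcal M(n,L)$.

For an assortment $S$, define
$$u_{i,S}=\frac{R_{i,S}}{Z_i},\qquad \bar u_{j,S}=\frac{\lambda_j+\sum_iF_{i,j}\,u_{i,S}}{Z_j}=\frac{P_{j,S}+R_{j,S}}{Z_j}.$$
Offering products can only shorten a search, so both quantities are in $[0,1]$. We have $u_{j,S}=\bar u_{j,S}$ for $j\notin S$ and $u_{j,S}=0$ for $j\in S$. We drop the subscript $S$ when it is fixed. In the next lemma, we express the error from a rearrangement as a bilinear form, and bound how much each of its two arguments varies along the transitions.

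**Lemma 1** *Fix a model in $\mathcal M(n,L)$, a rearrangement $\tilde F$ and sets $A\subset S\subset N$. Let $v_j$ be the probability that a customer who starts at $j$, moves according to $\tilde\rho$ and is offered $S$ buys a product in $A$. Let $\Delta(y)=\sum_{i,j}(\tilde F_{i,j}-F_{i,j})\,u_i\,y_j$, and let $v^2$ be the componentwise square of $v$. Then,*

*(a) $\sum_{j\in A}(\tilde P_{j,S}-P_{j,S})=\Delta(v)$,*

*(b) $\sum_{i,j}\tilde F_{i,j}\,u_i\,(v_i-v_j)^2\le1+\Delta(v^2)$,*

*(c) $\sum_{i,j}F_{i,j}\,(\sqrt{u_i}-\sqrt{\bar u_j})^2\le1+\log L$.*

*Proof.* Multiplying the Balance equations by $y_j$ and adding them, we get
$$\sum_iR_{i,S}\Big(\sum_j\tilde\rho_{i,j}y_j-y_i\Big)=\sum_jP_{j,S}\,y_j-\sum_j\lambda_jy_j+\Delta(y).$$
Only $i\notin S$ contribute on the left side, and they satisfy $v_i=\sum_j\tilde\rho_{i,j}v_j$. Taking $y=v$ gives (a). For the same products, $\sum_j\tilde\rho_{i,j}(v_i-v_j)^2\le\sum_j\tilde\rho_{i,j}v_j^2-v_i^2$. Taking $y=v^2$ gives (b).

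For (c), let $\psi(a)=a\log a$, with $\psi(0)=0$. The inequality $\log x\ge1-1/x$ with $x=\sqrt{a/b}$ yields $(\sqrt a-\sqrt b)^2\le a\log(a/b)-a+b$. Furthermore, $\bar u_j$ is the average of the numbers $u_i$ with weights $F_{i,j}$ and the number 1 with weight $\lambda_j$. Therefore,
$$\sum_iF_{i,j}(\sqrt{u_i}-\sqrt{\bar u_j})^2\le\sum_iF_{i,j}\psi(u_i)-Z_j\psi(\bar u_j).$$
Adding over $j$, the right side becomes
$$-\sum_iF_{i,0}\psi(u_i)+\sum_{j\in S}P_{j,S}\log(Z_j/P_{j,S}).$$
The first term is at most $1/e$. Letting $p=\sum_{j\in S}P_{j,S}\le1$, Jensen's inequality bounds the second term by $p\log(L/p)\le\log L+1/e$. □

## 3 Limited Memory of a Markov Chain

A transition $(i,j)$ is hard to remove when, for some assortment, it carries a small share of the total flow into $j$ but a large share of the customers who are still searching. Suppose that many transitions into $j$ have this property, each for a different assortment. Tracing a customer backward from $j$ then selects one of these assortments at random and sharply increases its function $u$. If this happens often, then many random selections must be remembered at once, which a chain with few states cannot do. The next theorem makes this argument precise.

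**Theorem 2** *Let $Y_0,Y_1,\ldots$ be a Markov chain with transition matrix $B$ and at most $M$ states, where $M\ge16$, that reaches an absorbing state with probability one. Let $u^1,\ldots,u^q$ be functions from the states to $[0,1]$ such that $u^l(x)\in\{0,(Bu^l)(x)\}$ for all $l$ and $x$. Let $H$ be a nonempty set of nonabsorbing states, $\delta\in[1/M,1]$ and $D\ge2$. Assume that each possible transition $(x,y)$ with $x\in H$ has a label $l\in\{1,\ldots,q\}$ that satisfies*
$$(Bu^l)(x)\le\delta/D\qquad\text{and}\qquad\delta\le u^l(y)\le2\delta .$$
*If the expected number $\Lambda$ of visits to $H$ is at most $M$, then $\delta\Lambda\le\Gamma(M)^{O(1)}\,q/D$.*

*Proof.* Each process $u^l(Y_t)$ is a submartingale with values in $[0,1]$. By Doob's crossing inequalities, its expected numbers of upcrossings and downcrossings of an interval $[a,a']$ with $0\le a<a'$ are each at most $1/(a'-a)$.

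We refer to a transition out of $H$ as a *birth*. If label $l$ can be born at $x\in H$, then $u^l(x)\le\delta/D$, and Markov's inequality gives
$$\mathbb P\{\text{the birth at time $t$ has label } l\mid Y_0,\ldots,Y_t=x\}\le1/D. \tag{1}$$
In particular, $q\ge D$, so the result holds when $\Lambda<1$. Each birth is an upcrossing of $[\delta/2,\delta]$ by its label, so $\delta\Lambda\le2q$ and the result holds when $D<128$. From now on, $\Lambda\ge1$ and $D\ge128$. Define
$$g=\lceil\log_2(64M)\rceil,\quad h=\lceil\log_2(64M^2g)\rceil,\quad c=8h,\quad K=\max\{c,\lceil\Gamma(M)\rceil\},\quad J=\Big\lfloor\frac{\log\Lambda}{\log K}\Big\rfloor .$$
Since $\log c=O(\log\log M)$ and $J\le\log M/\log\Gamma(M)$, we have $gK^2c^{2J}\le\Gamma(M)^{O(1)}$. To get a contradiction, assume that
$$\delta\Lambda>2^{12}\,gK^2c^{2J}\,q/D. \tag{2}$$

*Blocks and champions.* Consider a birth with label $l$ on the transition from time $t$ to time $t+1$. Its *worth* at time $s\ge t+1$ is $u^l(Y_s)$, except that the worth is frozen as soon as it is at most $\delta/D$. Since $u^l=Bu^l$ wherever $u^l>0$, the worth is a bounded martingale that starts in $[\delta,2\delta]$.

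For $k=0,\ldots,J$, split the sequence of births into consecutive *blocks of level $k$*, each with $K^k$ births, except that the last block may be incomplete. A block starts at the visit to $H$ that generates its first birth. It ends when the next block starts, or at absorption if there is no next block. These are stopping times. Since $K^k\le\Lambda$, the expected number of blocks of level $k$ is at most $2\Lambda/K^k$.

The *champion* of a block is a birth in the block with the largest worth at the end of the block. Let $G_k$ be the expected sum of these largest worths over the blocks of level $k$. We claim that
$$G_k\ge\delta\Lambda/c^k\qquad\forall\,k=0,\ldots,J.$$
Worths are at most one, so $G_J\le2\Lambda/K^J<2K$. The claim then yields $\delta\Lambda<2Kc^J$, which contradicts (2) because $q\ge D$.

*The induction.* The claim holds for $k=0$ by optional stopping. Assume that it holds for some $k<J$, and let
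$$\omega=\frac{\delta\Lambda}{c^k},\qquad\theta=\frac{\delta K^k}{32\,c^k},\qquad b=\frac{D}{64Kc^k}.$$
By (2), we have $\omega\ge2^{12}gK^2c^kq/D\ge1$. Since $K\ge c$, we have $\theta\ge\delta/32$, so $\delta/D\le\theta/4$.

We refer to the blocks of level $k$ as *children* and to the blocks of level $k+1$ as *parents*. The *final worth* of the champion of a child is its worth at the end of its parent. By optional stopping, the expected sum of the final worths is $G_k\ge\omega$. We discard champions in five steps, each of which removes an expected final worth of at most $\omega/16$.

*Step 1.* Discard the champions whose worth at the end of their own child is less than $\theta$. By optional stopping, the loss is at most $2\theta\Lambda/K^k=\omega/16$.

*Step 2.* Discard the champions whose final worth is less than $\theta$. The same bound applies.

*Step 3.* Call a birth with label $l$ *stale* if $u^l>\theta/2$ at the start of its parent, and discard the stale champions. A label can have a stale birth only after it has downcrossed $[\theta/4,\theta/2]$ within the parent. By (1), the conditional probability that a birth is stale is at most $1/D$ times the number of such downcrossings so far in the parent. A parent has at most $K^{k+1}$ births, and the expected number of these downcrossings over all labels and parents is at most $4q/\theta$. We know whether a birth is stale when it occurs, at which time its worth is at most $2\delta$. Thus, the loss is at most
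$$2\delta\cdot\frac{K^{k+1}}{D}\cdot\frac{4q}{\theta}=\frac{256\,Kc^kq}{D}\le\frac{\omega}{16}.$$

*Step 4.* Let $a$ range over the numbers $\theta,2\theta,4\theta,\ldots$ that do not exceed one. There are at most $g$ of them. A remaining champion has *class* $a$ if its final worth is in $[a,2a)$. For states $x$ and $y$, let
$$A_a(x,y)=\{l:u^l(x)\le a/2,\ u^l(y)\ge a\}.$$
Consider a parent that starts in $x$ and ends in $y$. Its remaining champions are neither frozen nor stale, so those of class $a$ have labels in $A_a(x,y)$. If $|A_a(x,y)|>b$, then discard all champions of class $a$ in this parent. Their total final worth is at most $2aK\le2aK|A_a(x,y)|/b$. Every label in $A_a(x,y)$ upcrosses $[a/2,a]$ within the parent, so the expected sum of $|A_a(x,y)|$ over the parents is at most $2q/a$. Adding over the classes, the loss is at most
$$\frac{4gKq}{b}=\frac{256\,gK^2c^kq}{D}\le\frac{\omega}{16}.$$

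*Step 5.* Condition on the history up to the start of a parent, in state $x$. Fix a class $a$ and an arbitrary state $y$ with $|A_a(x,y)|\le b$. Say that a child *hits* $(a,y)$ if its champion has a label in $A_a(x,y)$ and has worth at least $\theta$ at the end of the child. By (1) and optional stopping, given the history up to the start of a child, its births with labels in $A_a(x,y)$ have an expected total worth of at most $2\delta K^kb/D=\theta/K$ at its end. So, the child hits $(a,y)$ with conditional probability at most $1/K$. The probability that at least $h$ children of the parent hit $(a,y)$ is at most $\binom KhK^{-h}\le1/h!$.

Discard all champions in the parent if this event occurs for some such pair $(a,y)$. There are at most $gM$ pairs, and the champions in a parent have a total final worth of at most $K$. Since $h!\ge2^{h-1}\ge32M^2g$, the loss is at most
$$\frac{2\Lambda}{K^{k+1}}\cdot K\cdot\frac{gM}{h!}\le\frac1{16}\le\frac{\omega}{16}.$$

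After the five steps, an expected final worth of at least $\omega/2$ remains. Using Step 5 with the state in which the parent actually ends, each parent has fewer than $h$ remaining champions in each class. The classes form a geometric sequence, so the remaining final worth in a parent is at most $4h$ times the worth of the champion of the parent. Therefore, $4h\,G_{k+1}\ge\omega/2$, which gives $G_{k+1}\ge\delta\Lambda/c^{k+1}$. □

## 4 Protecting a Small Set of Transitions

We view a transition $(i,j)$ as an edge in a bipartite graph, joining a *tail* copy of product $i$ to a *head* copy of product $j$. In this section and in Lemmas 5 and 6, we fix a model in $\mathcal M(n,L)$, a number $\phi>0$, a set $E$ of edges that satisfy $F_{i,j}\ge\phi$, and a number $D$ with $8\le D\le n$. Note that $\phi|E|\le L$. We begin with a standard decomposition.

**Lemma 3** *The set $E$ can be partitioned into pieces so that each vertex belongs to $O(\log n)$ pieces and, for some $\Pi=O(\log^2n)$, each piece $E^p$ satisfies*
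$$\sum_xd_x(f_x-\bar f)^2\le\Pi\sum_{(i,j)\in E^p}(f_i-f_j)^2 \tag{Poincaré}$$
*for every function $f$ on its tails and heads. Here, $d_x$ is the degree of vertex $x$ in the piece and $\bar f$ is the mean of $f$ weighted by these degrees.*

*Proof.* Let $\alpha=1/(4\log_2(2n^2))$. The volume of a set of vertices is the sum of their current degrees. As long as some component has a set with at most half of its volume whose boundary has fewer than $\alpha$ edges per unit of volume, remove the boundary edges and charge them to the edge endpoints in this set. An endpoint is charged at most $\log_2(2n^2)$ times, so we remove at most $|E|/2$ edges. The resulting components have conductance at least $\alpha$, and Cheeger's inequality (Chung 1997) gives the stated inequality with $\Pi=2/\alpha^2$. Take these components as pieces and repeat with the removed edges. There are $O(\log n)$ rounds. □

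For a head $j$ of piece $E^p$, let
$$z^p_{j,S}=\sum_{i:(i,j)\in E^p}u_{i,S}.$$
We say that $(i,j)\in E^p$ is *fragile* for $S$ if $z^p_{j,S}<D\,u_{i,S}/8$. In the next lemma, we show that one small set of edges accounts for almost all of the fragility of every assortment.

**Lemma 4** *There exists a set $E^\circ\subset E$ with at most $\Gamma^{O(1)}nD$ edges such that every assortment $S$ satisfies*
$$X_S:=\phi\sum_p\ \sum_{\substack{(i,j)\in E^p\setminus E^\circ\\ \text{fragile for }S}}\frac{u_{i,S}^2}{z^p_{j,S}}\ \le\ \frac{\Gamma^{O(1)}}{D}.$$

*Proof.* Since $z^p_{j,S}\ge u_{i,S}$, the edges with $u_{i,S}<1/(LD)$ contribute at most $\phi|E|/(LD)\le1/D$. Every other fragile edge has a *type* $(\delta,t)$ for $S$, defined by
$$\delta\le u_{i,S}<2\delta,\qquad t\,u_{i,S}\le z^p_{j,S}<2t\,u_{i,S},$$
where $\delta\in[1/(2LD),1]$ and $t\in[1,D/8]$ are powers of two. There are $O(\log^2(nL))$ types. We construct a set of edges for each type and let $E^\circ$ be their union.

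Fix a type. Let $\Gamma_1=\Gamma^{O(1)}$ be the factor in Theorem 2 for $M=3n^2L$, and let $\eta=8\Gamma_1t/D$. Start with all edges unmarked. As long as some assortment has more than $\eta/(\phi\delta)$ unmarked edges of this type, mark these edges with a new label. Let $S_1,\ldots,S_q$ be the assortments that we use. When we stop, the unmarked edges of this type contribute at most $2\eta/t=16\Gamma_1/D$ to $X_S$, for every $S$.

Let $m$ be the number of marked edges, and let $n'=O(n\log n)$ be the number of pairs $(j,p)$ such that $j$ is a head of $E^p$. It remains to show that $m\le2n'D$. Assume otherwise. Call $(j,p)$ a *hub* if at least $D$ marked edges of $E^p$ enter $j$. More than $m/2$ marked edges enter hubs.

We construct the time reversal of the search of a customer who is offered nothing, with the hubs as intermediate states. The states are the products, the hubs and an absorbing origin. The chain starts at product $i$ with probability $F_{i,0}$, and otherwise at the origin. From product $j$, it selects the origin with probability $\lambda_j/Z_j$ and product $i$ with probability $F_{i,j}/Z_j$. For each marked edge $(i,j)$ that enters a hub $(j,p)$, we route $\phi/Z_j$ of the latter probability through the hub. Thus, from a hub, the chain moves to the tail of one of its marked edges, chosen uniformly. We give this transition the label of the edge.

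The chain is absorbed because $\lambda_j>0$. Its expected numbers of visits to the products are the unique solution to $V_i=F_{i,0}+\sum_jV_jF_{i,j}/Z_j$, which is $V=Z$. So, the expected number $\Lambda$ of visits to hubs is $\phi$ times the number of marked edges that enter hubs. It follows that $\Lambda\le L$ and
$$\delta\Lambda>\delta\phi m/2>\eta q/2 .$$

Let $u^l$ be one at the origin, $u_{i,S_l}$ at product $i$, and the average over the successors at a hub. By the definition of $\bar u$, we have $u^l=Bu^l$ everywhere except on $S_l$, where $u^l=0$. A transition with label $l$ out of hub $(j,p)$ ends at a state with $\delta\le u^l<2\delta$, and
$$(Bu^l)(j,p)\le z^p_{j,S_l}/D\le4t\delta/D .$$
We apply Theorem 2 with the hubs as $H$ and with $D/(4t)\ge2$ in place of $D$. We obtain $\delta\Lambda\le4\Gamma_1tq/D=\eta q/2$, which is a contradiction. □

## 5 Constructing the Sparse Model

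Call an edge *free* if it is not in $E^\circ$ and both of its endpoints have degree at least $D$ in its piece. A graph with more than twice as many edges as vertices has a subgraph of minimum degree at least three, so it has a cycle of logarithmic length. Thus, in each piece, we can extract edge disjoint cycles of length at most $\ell=O(\log n)$ from the free edges until at most two free edges per vertex remain on average.

The cycles have even length. We put alternating signs $\xi_{i,j}\in\{-1,1\}$ on each cycle, in one of the two possible ways, and set $\xi_{i,j}=0$ on all other edges. Within each piece, the signs add up to zero at every vertex. By Lemmas 3 and 4, at most $\Gamma^{O(1)}nD$ edges of $E$ have sign zero. In the next lemma, we choose between the two ways of signing each cycle.

**Lemma 5** *For some $\kappa=(\log n)^{O(1)}$, we can choose the signs in each piece so that the following statements hold, with all sums and degrees taken within the piece.*

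*(a) For all vectors $x$ and $y$,*
$$\Big|\sum_{i,j}\xi_{i,j}x_iy_j\Big|\le\frac{\kappa}{\sqrt D}\Big(\sum_id_ix_i^2\Big)^{1/2}\Big(\sum_jd_jy_j^2\Big)^{1/2}.$$

*(b) For a set $A$ of tails, let $d(A)=\sum_{i\in A}d_i$, and let $e(A,j)$ be the number of edges with nonzero sign from $A$ to head $j$. For all $A$ and all $y$ with entries in $[-1,1]$,*
$$\Big|\sum_{i\in A}\sum_j\xi_{i,j}y_j\Big|\le\kappa\Big(\frac{d(A)}{\sqrt D}+\sum_j|y_j|\sqrt{e(A,j)}\Big).$$

*Proof.* Choose between the two signings of each cycle independently and uniformly.

For (a), we use Theorem 1.5 in Tropp (2012). It states that if $M_C$ are fixed $n\times n$ matrices and $\varepsilon_C$ are independent uniform signs, then
$$\mathbb P\Big\{\Big\|\sum_C\varepsilon_CM_C\Big\|\ge s\Big\}\le2n\,e^{-s^2/(2\sigma^2)},\qquad \sigma^2=\max\Big\{\Big\|\sum_CM_CM_C^\top\Big\|,\Big\|\sum_CM_C^\top M_C\Big\|\Big\}.$$
Let $M_C$ have the alternating entries $\pm1/\sqrt{d_id_j}$ on the edges of cycle $C$. All degrees on a cycle are at least $D$, so $\|M_C^\top x\|^2\le(4/D)\sum_{i\in C}x_i^2/d_i$. Tail $i$ lies on at most $d_i/2$ cycles, and the same argument applies to the heads. Thus, $\sigma^2\le2/D$, and (a) holds with $\kappa=2\sqrt{\log(8n)}$ with probability at least $3/4$.

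For (b), consider sets $A$ of tails and $U$ of heads. Let $\xi(A,U)$ be the sum of the signs between them and $e(A,U)$ be the number of nonzero ones. The squares of the contributions of the cycles to $\xi(A,U)$ add up to at most $\ell\,e(A,U)$. With $\kappa_0=2\sqrt{\ell\log n}$, Hoeffding's inequality shows that
$$|\xi(A,U)|\le\kappa_0\sqrt{e(A,U)\,(|A|+|U|)} \tag{3}$$
fails with probability at most $2n^{-2(|A|+|U|)}$. These probabilities add up to less than $1/4$ over all nonempty $A$ and $U$. So, we can fix signs that satisfy (a) and all inequalities (3).

Tails with degree less than $D$ have no nonzero signs, so we may assume that $|A|\le d(A)/D$. The heads with $|\xi(A,j)|\le3\kappa_0\sqrt{e(A,j)}$ are covered by the second term in (b). Split the other heads into $O(\log n)$ groups $U$, according to the sign of $\xi(A,j)$ and the power of two $t$ with $t\le e(A,j)<2t$. For each group, $|\xi(A,U)|=\sum_{j\in U}|\xi(A,j)|\ge3\kappa_0\sqrt t\,|U|$. By (3),
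$$|\xi(A,U)|\le\kappa_0\sqrt{d(A)\,|A|}+\kappa_0\sqrt{2t}\,|U|\le\kappa_0\frac{d(A)}{\sqrt D}+\frac12|\xi(A,U)|.$$
Therefore, each group contributes at most $2\kappa_0d(A)/\sqrt D$, which proves (b). □

Since $F_{i,j}\ge\phi$ on $E$, the matrix $\tilde F=F+\phi\,\xi$ is a rearrangement. In the next lemma, we show that no assortment can tell it apart from $F$.

**Lemma 6** *With the signs in Lemma 5, the rearrangement $\tilde F=F+\phi\,\xi$ satisfies $\mathrm{TV}(P_S,\tilde P_S)\le\Gamma^{O(1)}/\sqrt D$ for all $S\subset N$.*

*Proof.* The distance is at most one, so we may assume that $D$ exceeds any fixed power of $\Gamma$. Fix $A\subset S$, and use the notation in Lemma 1. We need to bound $|\Delta(v)|$.

In piece $E^p$, let $c_p$ be the degree weighted mean of the function that equals $\sqrt{u_i}$ on the tails and $\sqrt{\bar u_j}$ on the heads. Let $m_p$ be the degree weighted mean of $v$ over the tails and heads. Define
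$$W_p=\phi\sum_{\text{tails }i}d_i(\sqrt{u_i}-c_p)^2,\qquad Q_p=\phi\,c_p^2\sum_{\text{heads }j}d_j(v_j-m_p)^2,$$
along with $W=\sum_pW_p$ and $Q=\sum_pQ_p$. The Poincaré inequality and Lemma 1(c) give
$$W\le\Pi\,(1+\log L). \tag{4}$$

First, we bound $\Delta(v)$ and $\Delta(v^2)$ in terms of $Q$. In piece $E^p$, let $y_j=v_j-m_p$ for the former and $y_j=v_j^2-m_p^2$ for the latter. In both cases, $|y_j|\le\min\{1,2|v_j-m_p|\}$. The signs add up to zero at each tail, so the piece contributes $\phi\sum_{i,j}\xi_{i,j}u_iy_j$. We write
$$u_i=c_p^2+a_i+(u_i-4c_p^2)^+,\qquad a_i=\min\{u_i,4c_p^2\}-c_p^2 .$$
The first term contributes nothing, because the signs add up to zero at each head. Since $|a_i|\le3c_p|\sqrt{u_i}-c_p|$, Lemma 5(a) bounds the absolute contribution of the second term by $6\kappa\sqrt{W_pQ_p/D}$.

For the third term, call a tail *high* if $u_i>4c_p^2$. A high tail satisfies $u_i\le4(\sqrt{u_i}-c_p)^2$, so
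$$\phi\sum_{i\text{ high}}d_iu_i\le4W_p. \tag{5}$$
We apply Lemma 5(b) to $A_s=\{i:u_i>s\}$ and integrate over $s>4c_p^2$. Let $w_1\ge w_2\ge\ldots$ be the values of $u_i$ over the high tails with $\xi_{i,j}\ne0$, and let $\zeta_j=\sum_kw_k^2$. Then,
$$\int_{4c_p^2}^\infty\sqrt{e(A_s,j)}\,ds\le\sum_kw_k(\sqrt k-\sqrt{k-1})\le\sum_k\frac{w_k}{\sqrt k}\le\sqrt{(1+\log n)\,\zeta_j}.$$
Write $z_j=z^p_{j,S}$ and omit the heads with $z_j=0$, for which $\zeta_j=0$. By (5) and the Cauchy–Schwarz inequality, the absolute contribution of the third term is at most
$$\frac{4\kappa W_p}{\sqrt D}+\kappa\sqrt{1+\log n}\,\Big(\phi\sum_jz_jy_j^2\Big)^{1/2}\Big(\phi\sum_j\frac{\zeta_j}{z_j}\Big)^{1/2}.$$
Using $u_i\le2c_p^2+2(\sqrt{u_i}-c_p)^2$, we have $\phi\sum_jz_jy_j^2\le8Q_p+2W_p$. In the last sum, an edge that is not fragile has $u_i^2/z_j\le8u_i/D$, so these edges contribute at most $32W_p/D$ by (5). The fragile edges with nonzero sign are outside $E^\circ$, so they are counted in $X_S$. Adding over the pieces and using the Cauchy–Schwarz inequality again, both $|\Delta(v)|$ and $|\Delta(v^2)|$ are at most
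$$6\kappa\sqrt{\frac{WQ}{D}}+\frac{4\kappa W}{\sqrt D}+\kappa\sqrt{(1+\log n)(8Q+2W)\Big(\frac{32W}{D}+X_S\Big)} .$$
By (4) and Lemma 4, there exists $\eta=\Gamma^{O(1)}/\sqrt D$ such that
$$|\Delta(v)|\le\eta\,(1+Q),\qquad|\Delta(v^2)|\le\eta\,(1+Q). \tag{6}$$

Second, we bound $Q$ in terms of $\Delta(v^2)$. Let $V_p=\sum_xd_x(v_x-m_p)^2$, where the sum is over the tails and heads of $E^p$. Since the signs add up to zero at every vertex, Lemma 5(a) gives
$$\Big|\sum_{(i,j)\in E^p}\xi_{i,j}(v_i-v_j)^2\Big|=2\Big|\sum_{(i,j)\in E^p}\xi_{i,j}(v_i-m_p)(v_j-m_p)\Big|\le\frac{\kappa V_p}{\sqrt D}.$$
We may assume that $\sqrt D\ge2\kappa\Pi$, in which case the Poincaré inequality yields
$$V_p\le2\Pi\sum_{(i,j)\in E^p}(1+\xi_{i,j})(v_i-v_j)^2.$$
Multiply by $\phi c_p^2$ and use $c_p^2\le2u_i+2(\sqrt{u_i}-c_p)^2$. Noting that $\phi(1+\xi_{i,j})\le\tilde F_{i,j}$, $(v_i-v_j)^2\le1$ and the numbers $1+\xi_{i,j}$ add up to $d_i$ over the edges at tail $i$, we get
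$$Q_p\le4\Pi\Big(\sum_{(i,j)\in E^p}\tilde F_{i,j}u_i(v_i-v_j)^2+W_p\Big).$$
Adding over the pieces, Lemma 1(b) and (6) give $Q\le4\Pi\,(1+\eta(1+Q)+W)$. We may assume that $\eta\le1/(8\Pi)$, so $Q\le1+8\Pi(1+W)\le\Gamma^{O(1)}$. The result follows from (6) and Lemma 1(a). □

In the next theorem, we apply Lemma 6 to one binary digit of the flows at a time to obtain our main result.

**Theorem 7** *For every model in $\mathcal M(n,L)$ and every $\epsilon\in(0,1)$, there exists a model in $\mathcal M(n,L)$ with at most $\Gamma^{O(1)}n/\epsilon^2$ nonzero transition probabilities such that*
$$\mathrm{TV}(P_S,\tilde P_S)\le\epsilon\qquad\forall\,S\subset N.$$
*The two models have the same arrival probabilities, leaving probabilities and vector $Z$. Furthermore, $\tilde\rho_{i,j}=0$ whenever $\rho_{i,j}=0$.*

*Proof.* Let $D=\Gamma^C/\epsilon^2$ for a sufficiently large constant $C$. If $D>n$, then the original model has fewer than $nD$ transitions and we are done. So, assume that $D\le n$, which implies that $\epsilon\ge n^{-1/2}$.

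Let $\phi_0=\epsilon/(2n^2)$. As long as the edges whose flows are not multiples of $\phi_0$ contain a cycle in the bipartite graph, alternately increase and decrease the flows on this cycle until one of them becomes a multiple of $\phi_0$. Each flow stays between the same two consecutive multiples. We obtain a rearrangement, and its error is at most $n^2\phi_0=\epsilon/2$ by Lemma 1(a). The edges whose flows are still not multiples of $\phi_0$ form a forest. We *retire* these fewer than $2n$ edges, meaning that we never change them again.

Next, we carry out one round for each of $\phi=\phi_0,2\phi_0,4\phi_0,\ldots$ that does not exceed $L$. At the start of a round, the flows on all unretired edges are multiples of $\phi$. Let $E$ be the set of unretired edges whose flows are odd multiples of $\phi$. Apply Lemma 6 to the current model, and retire the edges of $E$ with sign zero. The flows on all unretired edges are now multiples of $2\phi$.

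No flow exceeds $L$, so every unretired edge has zero flow after the last round. There are $O(\log(nL))$ rounds. Each of them retires at most $\Gamma^{O(1)}nD$ edges and adds at most $\Gamma^{O(1)}/\sqrt D$ to the error, where the exponents do not depend on $C$. For large enough $C$, the errors of the rounds add up to at most $\epsilon/2$. Finally, every step is a rearrangement and no step changes a zero flow. □

The only step of the construction that is not efficient is the search over assortments in Lemma 4. We can skip it at the cost of a factor $L$. Indeed, $\zeta_j/z_j\le1$ in the proof of Lemma 6, and at most $|E|/D$ heads over all pieces have degree at least $D$. So, with $E^\circ=\varnothing$, the proof goes through with $L/D$ in place of $X_S$. The cuts in Lemma 3 can be found from an eigenvector whenever the Poincaré inequality fails, and random signs satisfy Lemma 5 with high probability once we increase $\kappa$ by a constant factor. This gives a randomized polynomial time construction with $nL\,(\log (nL))^{O(1)}/\epsilon^2$ transitions.

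The sparse model does not depend on the optimization problem in which we use it. Recall that Feldman and Topaloglu (2017, Theorem 7) show that the choice based linear program for network revenue management, which chooses a frequency for each assortment, has the same optimal value as
$$\max_{(x,z)\ge0}\Big\{T\sum_jr_jx_j\ :\ T\sum_ja_{k,j}x_j\le c_k\ \ \forall k,\quad x_j+z_j=\lambda_j+\sum_i\rho_{i,j}z_i\ \ \forall j\Big\}. \tag{Reduced}$$
Here, $T$ is the number of time periods, $r_j$ is the revenue of product $j$, $c_k$ is the capacity of resource $k$ and $a_{k,j}\ge0$ is its consumption by product $j$.

**Corollary 8** *Consider the two models in Theorem 7 and any revenues in $[0,\bar r]$. Over any family of feasible assortments, an assortment that is optimal under the sparse model is within $2\epsilon\bar r$ of optimal under the original model. For any network, the optimal values of the Reduced linear program under the two models differ by at most $\epsilon T\bar r$.*

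*Proof.* The expected revenue of each assortment differs by at most $\epsilon\bar r$ under the two models, which gives the first statement. For the second, take optimal assortment frequencies under either model. Let $x$ be the resulting sales vector, and let $x'$ be the sales vector of the same frequencies under the other model, whose transition matrix we denote by $\rho'$. By convexity, $\sum_j(x_j-x_j')^+\le\epsilon$. The componentwise minimum of $x$ and $x'$ satisfies the capacity constraints. It is also feasible for the balance constraints under $\rho'$, since decreasing $x'$ can only increase $z=(I-\rho'^\top)^{-1}(\lambda-x')$. Its objective value is within $\epsilon T\bar r$ of that of $x$. □

## 6 Learning from Purchase Histories

We observe a purchase history $\{(S_t,j_t):t=1,\ldots,\tau\}$ of independent transactions. The assortment $S_t$ is drawn from an unknown distribution $\mu$, and the outcome $j_t\in S_t\cup\{0\}$ is drawn from $P^*_{S_t}$. The ground choice model $P^*$ is arbitrary. We measure the error by
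$$\mathrm{TV}_\mu(P,P^*)=\mathbb E_{S\sim\mu}\big\{\mathrm{TV}(P_S,P_S^*)\big\}.$$
In the next lemma, we count the models with few nonzero arrival and transition probabilities.

**Lemma 9** *For $\epsilon\in(0,1)$, there exists a family of $\exp(O(m\log(nL/\epsilon)))$ Markov chain choice models, possibly with zero arrival probabilities, with the following property. Each model in $\mathcal M(n,L)$ with at most $m$ nonzero parameters is within distance $\epsilon$ of one member of the family under all assortments.*

*Proof.* Round all parameters down to multiples of $\gamma=\epsilon/(2nL)$. We can couple the customers in the two models so that they move together until the original customer uses a probability mass that was rounded away. This event has probability at most $n\gamma+\sum_iZ_i\,n\gamma\le\epsilon$. There are at most $(n^2+n)^m(1+1/\gamma)^m$ rounded models. □

We combine this lemma with Theorem 7 and the minimum distance method of Yatracos (1985), as presented in Devroye and Lugosi (2001).

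**Theorem 10** *Given $n$, $L$ and $\epsilon,\beta\in(0,1)$, there exists an estimator that uses*
$$\tau=\Gamma^{O(1)}\frac{n}{\epsilon^4}+O\Big(\frac{\log(1/\beta)}{\epsilon^2}\Big)$$
*transactions and returns a Markov chain choice model $\hat P$, possibly with zero arrival probabilities. For every $\mu$ and $P^*$, with probability at least $1-\beta$,*
$$\mathrm{TV}_\mu(\hat P,P^*)\le3\inf_{P\in\mathcal M(n,L)}\mathrm{TV}_\mu(P,P^*)+\epsilon .$$

*Proof.* Apply Theorem 7 and Lemma 9, each with accuracy $\epsilon/8$. We obtain a family $\mathcal C$ that approximates every model in $\mathcal M(n,L)$ within $\epsilon/4$ under all assortments. We have $\log|\mathcal C|\le\Gamma^{O(1)}n/\epsilon^2$. This bound is immediate when $\epsilon\ge1/n$, and it follows from $m\le n^2+n$ otherwise.

For $P,P'\in\mathcal C$, let $A^{P,P'}_S=\{j\in S\cup\{0\}:P_{j,S}>P'_{j,S}\}$. The estimator returns a model $\hat P\in\mathcal C$ that minimizes
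$$\mathrm{err}(\hat P)=\max_{P,P'\in\mathcal C}\Big|\frac1\tau\sum_{t=1}^\tau\Big(\mathbf 1\big(j_t\in A^{P,P'}_{S_t}\big)-\hat P_{S_t}\big(A^{P,P'}_{S_t}\big)\Big)\Big| .$$
There are $|\mathcal C|^3$ such averages, and their terms are independent and lie in $[-1,1]$. By Hoeffding's inequality, with probability at least $1-\beta$, all of them are within $\epsilon/8$ of their expectations. We work on this event.

Let $P^\circ$ minimize $\mathrm{TV}_\mu(\cdot,P^*)$ over $\mathcal C$, and let $\eta$ be the minimum. We have $\mathrm{err}(\hat P)\le\mathrm{err}(P^\circ)\le\eta+\epsilon/8$. Taking $A_S=A_S^{\hat P,P^\circ}$, we get
$$\mathrm{TV}_\mu(\hat P,P^\circ)=\mathbb E\{\hat P_S(A_S)-P^*_S(A_S)\}+\mathbb E\{P^*_S(A_S)-P^\circ_S(A_S)\}\le(\eta+\epsilon/4)+\eta .$$
Thus, $\mathrm{TV}_\mu(\hat P,P^*)\le3\eta+\epsilon/4$. By the choice of $\mathcal C$, the number $\eta$ exceeds the infimum in the theorem by at most $\epsilon/4$. □

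## 7 Lower Bounds

In the next theorem, we show that the rates in Theorems 7 and 10 cannot be improved beyond the factor $\Gamma^{O(1)}$, even when a customer makes at most one transition between products.

**Theorem 11** *Assume that $n^{-1/2}\le\epsilon\le2^{-11}$.*

*(a) For every $L\geq 1$, there exists a model in $\mathcal M(n,1)$ such that any model in $\mathcal M(n,L)$ that is within distance $\epsilon$ of it under all assortments has $\Omega(n/(\epsilon^2\log(nL)))$ nonzero parameters.*

*(b) Let $\mu$ offer each product independently with probability $1/2$. An estimator that achieves $\mathrm{TV}_\mu(\hat P,P^*)\le\epsilon$ with probability at least $2/3$ for all $P^*\in\mathcal M(n,1)$ needs $\Omega(n/\epsilon^4)$ transactions.*

*Proof.* Let $m=\lfloor n/3\rfloor\ge n/4$ and $k=\lfloor(2^{11}\epsilon)^{-2}\rfloor$, so that $1\le k\le m$. Designate $m$ products as targets and $2m$ other products as sources. Index the targets by $j$ modulo $m$, and the sources by $(i,0)$ and $(i,1)$ for $i$ modulo $m$. All arrival probabilities are $1/(2n)$. Given a binary $m\times k$ array $\sigma$, for each target $j$ and each $s=1,\ldots,k$, we put a transition with probability $1/(2k)$ from source $(j+s,\sigma_{j,s})$ to $j$. There are no other transitions, so the model is in $\mathcal M(n,1)$. For an offered target $j$,
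$$P^\sigma_{j,S}=\frac1{2n}+\frac1{4nk}\sum_{s=1}^k\mathbf 1\big((j+s,\sigma_{j,s})\notin S\big).$$
By the Gilbert–Varshamov bound, there are at least $e^{mk/8}$ arrays such that any two of them differ in at least $mk/4$ entries.

Consider two of these arrays that differ in $h_j$ entries in row $j$, and draw $S$ from the distribution $\mu$ in (b). We have $P^\sigma_{j,S}-P^{\sigma'}_{j,S}=\mathbf 1(j\in S)\,G_j/(4nk)$, where $G_j$ is half of a sum of $2h_j$ independent uniform signs and is independent of $\mathbf 1(j\in S)$. Therefore, $\mathbb E\,G_j^2\le k/2$, and Khintchine's inequality gives $\mathbb E|G_j|\ge\sqrt{h_j}/2\ge h_j/(2\sqrt k)$. It follows that
$$\mathrm{TV}_\mu(P^\sigma,P^{\sigma'})\ge\frac12\sum_j\frac{1}{8nk}\cdot\frac{h_j}{2\sqrt k}\ge\frac1{512\sqrt k}\ge4\epsilon .$$

If each of these models has an approximation in $\mathcal M(n,L)$ with at most $m'$ nonzero parameters, then Lemma 9 with accuracy $\epsilon/2$ maps them to distinct members of one family. So, $mk/8\le O(m'\log(nL))$, which proves (a).

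For (b), each offered target has purchase probability at least $1/(2n)$, and the no purchase option has probability at least $1/2$. The Kullback–Leibler divergence between the distributions of one transaction under $\sigma$ and $\sigma'$ is at most their chi-square divergence, which is at most
$$4n\,\mathbb E\sum_{\text{targets }j}\big(P^\sigma_{j,S}-P^{\sigma'}_{j,S}\big)^2\le\frac1{8k}.$$
An estimate with error at most $\epsilon$ identifies $\sigma$. By Fano's inequality (Tsybakov 2009), if $\sigma$ is drawn uniformly from our collection, then the probability of identifying it is at most $(\tau/(8k)+\log2)/(mk/8)$. The range of $\epsilon$ forces $n\ge2^{22}$, so a success probability of $2/3$ requires $\tau=\Omega(mk^2)=\Omega(n/\epsilon^4)$. □

The almost linear dependence on $n$ is a consequence of the Markov structure. To see this, consider the following ranking based model, in the spirit of the lower bound in Chierichetti et al. (2021). There are $n=2m$ products $a_1,\ldots,a_m,b_1,\ldots,b_m$ and $m$ equally likely customer types. Given independent uniform bits $\sigma_{i,k}$, type $i$ ranks the products $\{b_k:\sigma_{i,k}=1\}$ first, followed by $a_i$ and the no purchase option. We offer $\{a_1,\ldots,a_m,b_k\}$ for a uniformly drawn $k$, in which case $a_i$ sells with probability $(1-\sigma_{i,k})/m$.

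Even if we observe the customer types, each transaction reveals only one bit. After $m^2/2$ transactions, at least half of the bits are unseen, and each unseen bit contributes at least $1/(4m^2)$ to the expected error. So, every estimator has an expected error of at least $1/8$ after $n^2/8$ transactions, although no customer considers more than $n$ products.

## 8 Conclusions

We showed that a Markov chain choice model with polynomial search length is uniformly close to one with an almost linear number of transitions. We also determined, up to a factor $n^{o(1)}$, the number of transactions needed to learn such a model to an average error between $n^{-1/2}$ and a small constant. For fixed accuracy, the quadratic number of parameters overstates the data requirement by a factor of nearly $n$. The gain disappears as the error approaches $n^{-1/2}$, where $n/\epsilon^4$ meets the bound $n^2/\epsilon^2$ from counting parameters. Our bounds are asymptotic, and we did not attempt to optimize the constants.

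Three questions remain open. The first is whether $\Gamma^{O(1)}$ can be replaced by a power of $\log n$, with no dependence on the search length. Theorem 2 is the only step in which we lose more than a power of $\log(nL)$. The second is whether the protected transitions in Lemma 4 can be found in polynomial time, which would make Theorem 7 algorithmic for long searches. The third is whether a regularized version of maximum likelihood estimation attains the sample size in Theorem 10.
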